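# OPTIMAL SEQUENCES OF TOLERANCES FOR INEXACT MATRIX-VECTOR PRODUCTS IN EIGENCOMPUTATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately an eigenvector can be computed from $m$ inexact matrix-vector products whose tolerances form an arbitrary sequence. The eigenvalue is simple and lies outside a known convex set containing the field of values of the rest of the matrix. Errors are taken in the worst case over the perturbations and over matrices of large dimension. We give an explicit formula for the optimal error, sharp up to a constant factor and a rescaling of the tolerances by $O(m^3)$. The lower bound covers all deterministic adaptive methods that access the matrix only through these products and, in slightly weaker form, randomized ones. Up to the same factors, the rate $\gamma^m$ of exact products is retained if and only if every run of $\ell$ consecutive products contains one with tolerance at most $\gamma^\ell$. Relaxation is thus optimal among monotone strategies, but not overall. For $L$ correct digits, the least total number of digits in the products is asymptotically $L\log_2L$, whereas monotone strategies need order $L^2$. For the largest eigenvalue of a Hermitian matrix we prove a second formula, which allows relaxation by the inverse *square* of the eigenvector error bound.

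## 1. Introduction

Consider the approximation of an eigenpair,

$$Ax=\lambda x,\qquad \|x\|=1,$$

when the $n\times n$ matrix $A$ is available only through inexact products. At step $k$ a method selects a unit vector $q_k$ and a tolerance $\tau_k>0$, and it receives

$$p_k=Aq_k+f_k,\qquad \|f_k\|\le\tau_k. \tag{1.1}$$

Accurate products are expensive, so one would like to know which sequences $\tau_1,\dots,\tau_m$ lead to a prescribed accuracy, and which of them is the cheapest.

The literature offers two opposite answers. In power and inverse iterations the tolerances are tightened as the iteration proceeds [6]. In the Arnoldi and Lanczos methods they can be relaxed, as observed in [2, 7]; see [18, 19] for linear systems. Simoncini [17] explained this for eigenproblems. She showed that the true and computed residuals stay close when $\tau_k$ is inversely proportional to the residual norm, with a factor that depends on the final projected matrix. The effect on the convergence rate was left open. Later work treats implicit restarts [5, 22] and a priori tolerances for matrix functions [15].

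Other patterns are also in use. Nested Krylov solvers [20] and residual-based Chebyshev filters [11] alternate accurate and inaccurate products. Kiełbasiński's binary cascade [10] arranges the precisions of iterative refinement for linear systems in a recursive pattern. All these results give sufficient conditions for particular methods. The lower bounds known to us [3, 4, 14, 16] assume exact products.

Our aim is to treat all sequences and all methods together. Let $\gamma<1$ be the worst-case convergence factor with exact products. For a set $I$ of indices let $\tau_I=\min(\{1\}\cup\{\tau_i:i\in I\})$, and define

$$M_k(\tau)=\max\ \gamma^{\,k-|I_1|-\dots-|I_s|}\ \tau_{I_1}\cdots\tau_{I_s}. \tag{1.2}$$

The maximum is over all families of $s\ge0$ disjoint intervals of $\{1,\dots,k\}$, and $M_0=1$. For the matrix classes of section 2, we prove that $M_m(\tau)$ is the optimal eigenvector error, up to a constant factor and a rescaling of the tolerances by $O(m^3)$.

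The formula expresses two restrictions. One product cannot reduce the error by more than the factor $\gamma$. A run of consecutive products cannot reduce it by more than the smallest tolerance in the run, whatever was computed before. Our result says that these restrictions are real and that there are no others. Tightening and relaxation turn out to be the two monotone cases of (1.2).

Section 2 states the main theorem. Section 3 proves the upper bound with a variant of the inexact Arnoldi process, and section 4 proves the lower bound. In section 5 we find the cheapest tolerances, and in section 6 we treat Hermitian eigenvalues. Section 7 discusses the scope of the results.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced operator norm, $^*$ denotes the adjoint, and $(j,k]=\{j+1,\dots,k\}$. We set $\sin\angle(x,z)=\operatorname{dist}(x,\operatorname{span}\{z\})$ for a unit vector $x$. All operations other than (1.1) are exact.

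## 2. The attainable accuracy

### 2.1. Notation

Let $\Omega\subset\mathbb C$ be compact and convex, with more than one point. We scale the problem so that $\Omega$ has capacity one. The conformal map from $|w|>1$ onto $\mathbb C\setminus\Omega$ is then

$$\Psi(w)=w+\sum_{j\ge0}c_jw^{-j}.$$

By convexity $\Psi'$ is bounded. Hence $\sum|c_j|<\infty$, and $\Psi$ extends continuously to the unit circle, which it maps into $\Omega$. For $\lambda\notin\Omega$ write

$$\lambda=\Psi(1/\zeta),\qquad \gamma=|\zeta|<1.$$

Fix $\kappa\ge2$. The class $\mathcal C(\lambda)$ consists of all matrices $A$ and unit starting vectors $v$ such that:

- $Ax=\lambda x$ and $y^*A=\lambda y^*$, with $\|x\|=1$ and $y^*x=1$;
- $\|y\|\le\kappa$ and $|y^*v|\ge1/\kappa$;
- the restriction $A_\perp$ of $A$ to the invariant subspace $y^\perp$ has its field of values in $\Omega$.

When $\Omega=[-2,2]$ and $\lambda=\gamma+1/\gamma$, we write $\mathcal C_H(\lambda)$ for the subclass of Hermitian matrices. After a shift and a scaling, this is the usual problem of an isolated largest eigenvalue.

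A *method* is given $v$, $\Omega$, $\lambda$ and $\kappa$. It makes requests (1.1) and returns a vector $z$. Each $q_k$ and $\tau_k$, and the vector $z$, may depend arbitrarily on the earlier answers. Methods are deterministic unless stated otherwise. For a fixed sequence $\tau=(\tau_1,\dots,\tau_m)$, let $\mathcal E(\tau)$ be the infimum, over methods using these tolerances, of the supremum of $\sin\angle(x,z)$ over the class in dimension $n$ and over all admissible $f_k$.

The Faber polynomials $F_k$ of $\Omega$, with $F_0=1$, and the related polynomials $G_k$ are defined by

$$\frac1{t(\Psi(1/t)-\nu)}=\sum_{k\ge0}G_k(\nu)t^k=\exp\sum_{k\ge1}F_k(\nu)\frac{t^k}k. \tag{2.1}$$

We use two known bounds for convex $\Omega$. First, $\|F_k(X)\|\le2$ for every matrix $X$ with field of values in $\Omega$ [1]. Second, $|F_k(\Psi(w))-w^k|\le1$ for $|w|\ge1$ [12]. Thus

$$\|F_k(A_\perp)\|\le2,\qquad |F_k(\lambda)-\zeta^{-k}|\le1. \tag{2.2}$$

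By (2.2), the series (2.1) is majorized coefficientwise by $(1-t)^{-2}$ at $A_\perp$, and by $(1-t/\gamma)^{-1}(1-t)^{-1}$ at $\lambda$. Therefore

$$\|G_k(A_\perp)\|\le k+1,\qquad |G_k(\lambda)|\le\gamma^{-k}\sum_{i=0}^k\gamma^i. \tag{2.3}$$

### 2.2. The main theorem

**Theorem 2.1.** *Let $n\ge2m+3$ and $K=(15\kappa m)^3$. For each of the classes $\mathcal C(\lambda)$ and $\mathcal C_H(\lambda)$, and for every sequence $\tau$ of $m$ positive tolerances,*

$$\frac\gamma{\sqrt2}\,M_m(\tau)\ \le\ \mathcal E(\tau)\ \le\ 33\kappa^2M_m(K\tau).$$

The constant in the upper bound and the factor $K$ do not depend on $n$, $\Omega$ or $\gamma$.

We record some properties of $M_k$. Extending or shortening a family of intervals in (1.2) gives

$$\gamma M_{k-1}\le M_k\le M_{k-1},\qquad \tau_{(j,k]}M_j\le M_k\quad(0\le j\le k). \tag{2.4}$$

The quantity $M_k$ is nondecreasing in $\gamma$ and in each $\tau_i$. Deleting an entry $\tau_i\ge1$ from the sequence cannot increase it. Indeed, such an entry can be put back into any family, either inside the interval that surrounds it or as an interval of its own, without changing the product.

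## 3. An inexact Arnoldi–Faber method

Faber polynomials are a known tool for accelerating eigensolvers [8]. We combine their recurrence with a rule that keeps a basis vector only until a more accurate product is requested. Start with $z_0=v$ and an empty index set $\mathcal R_0$. For $k=1,\dots,m$:

1. Let $\mathcal R_k=\{j\in\mathcal R_{k-1}:\tau_j\le\tau_k\}\cup\{k\}$.
2. Orthogonalize $z_{k-1}$ against the $q_j$ with $j\in\mathcal R_k$, $j<k$, and normalize to obtain $q_k$.
3. Request $p_k=Aq_k+f_k$ with tolerance $\tau_k$.
4. Set
$$z_k=\sum_{j\in\mathcal R_k}(q_j^*z_{k-1})\,p_j-\sum_{i=0}^{k-1}c_iz_{k-1-i}-(k-1)c_{k-1}v.$$

If the orthogonalization gives zero, we put $q_k=p_k=f_k=0$. The iteration uses neither $\lambda$ nor the future tolerances.

For nondecreasing tolerances no index is ever removed. Then $z_{k-1}$ is a positive multiple of $p_{k-1}$ plus a combination of $q_1,\dots,q_{k-1}$. Barring breakdown, the $q_k$ are therefore exactly the inexact Arnoldi vectors of [17]. For strictly decreasing tolerances $\mathcal R_k=\{k\}$, and we obtain an inexact polynomial iteration. This is the power method when $\Omega$ is the unit disk.

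In general, $\mathcal R_k=\{j\le k:\tau_j\le\tau_i\text{ for }j\le i\le k\}$. For $j\in\mathcal R_k$ it follows that $\mathcal R_k\cap\{1,\dots,j\}=\mathcal R_j$. So the nonzero retained vectors are orthonormal, and those with index at most $j$ span a space containing $z_{j-1}$. Let $j^-$ be the predecessor of $j$ in $\mathcal R_k$, with $j^-=0$ for the first element. Then

$$\tau_j=\min_{i\in(j^-,k]}\tau_i,\qquad q_j\perp z_{j^--1}\quad\text{if }j^-\ge1. \tag{3.1}$$

The first sum in step 4 equals $Az_{k-1}+\Delta_k$, where

$$\Delta_k=\sum_{j\in\mathcal R_k}(q_j^*z_{k-1})f_j.$$

By (2.1), step 4 with $\Delta_k=0$ is the recurrence of the Faber polynomials. Passing to generating functions gives

$$z_k=F_k(A)v+\sum_{i=1}^kG_{k-i}(A)\Delta_i. \tag{3.2}$$

As in [17], large perturbations are harmless when they multiply small coefficients. Here the decay of the coefficients comes from (3.1), and no separation of Ritz values is needed.

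**Proposition 3.1.** *Let $(A,v)\in\mathcal C(\lambda)$ and $\eta_1,\dots,\eta_m\in(0,1]$. Let $0<\delta\le1$, $\beta=1+\delta$ and $\mu_k=\beta^kM_k(\eta)$. Suppose that $S\ge1/\delta$ satisfies*

$$\sum_{k=0}^m\mu_k\le S,\qquad \sum_{j=0}^{k-1}\frac{\mu_k}{\mu_j}\le S\quad(1\le k\le m).$$

*If $\tau_k=\eta_k/K$ with $K\ge(5\kappa S)^3$, then*

$$s_k:=\sin\angle(x,z_k)\le12\kappa^2\mu_k,\qquad 0\le k\le m.$$

*Proof.* Write $z_k=\xi_kx+e_k$ with $\xi_k=y^*z_k$. Note that $1/\kappa\le|\xi_0|\le\kappa$ and $\|I-xy^*\|=\|y\|\le\kappa$. We prove by induction that

$$\|e_i\|\le3\kappa\gamma^{-i}\mu_i,\qquad |\xi_i-F_i(\lambda)\xi_0|\le\tfrac14|\xi_0|\gamma^{-i}. \tag{3.3}$$

Both bounds hold for $i=0$. They imply

$$|\xi_i|\le\tfrac94|\xi_0|\gamma^{-i},\qquad s_i\le12\kappa\mu_i/|\xi_0|. \tag{3.4}$$

The first inequality follows from (2.2). For the second, if $\gamma^i\le1/2$, then (2.2) gives $|\xi_i|\ge|\xi_0|\gamma^{-i}/4$, and we use $s_i\le\|e_i\|/|\xi_i|$. If $\gamma^i>1/2$, the right-hand side exceeds one, because $\mu_i\ge\gamma^i$. The proposition follows from (3.4).

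Assume (3.3) for all $i<k$, and let $j\in\mathcal R_k$. By (3.1), (3.4) and (2.4),

$$|q_j^*x|\le s_{j^--1}\le\frac{12\kappa\mu_{j^-}}{\gamma|\xi_0|}$$

when $j^-\ge1$. The resulting bound on $|q_j^*x|$ is trivial when $j^-=0$. Hence

$$|q_j^*z_{k-1}|\le|\xi_{k-1}|\,|q_j^*x|+\|e_{k-1}\|\le\kappa\gamma^{-k}(27\mu_{j^-}+3\mu_k).$$

From (3.1) and (2.4) we have $\eta_j\mu_{j^-}\le\beta^{j^--k}\mu_k$. The indices $j^-$ are distinct and smaller than $k$, so

$$\sum_{j\in\mathcal R_k}\eta_j\mu_{j^-}\le\frac{\mu_k}\delta\le S\mu_k,\qquad \sum_{j\in\mathcal R_k}\eta_j\le\sum_{j\in\mathcal R_k}\frac{\mu_k}{\mu_{j^-}}\le S.$$

Therefore

$$\|\Delta_k\|\le\frac{30\kappa S}K\,\gamma^{-k}\mu_k,$$

and the same bound holds at the earlier steps.

We insert this in (3.2). By (2.4), $\gamma^{-i}\mu_i\le\beta^{i-k}\gamma^{-k}\mu_k$ for $i\le k$. Moreover, $\sum_{l\ge0}(l+1)\beta^{-l}=\beta^2/\delta^2\le4S^2$. With (2.2) and (2.3) we obtain

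$$\|e_k\|\le2\kappa+\kappa\sum_{i=1}^k(k-i+1)\|\Delta_i\|\le\Big(2+\frac{120\kappa S^3}K\Big)\kappa\gamma^{-k}\mu_k\le3\kappa\gamma^{-k}\mu_k.$$

Since $\gamma^i\le\mu_i$, (2.3) also gives $|G_l(\lambda)|\le S\gamma^{-l}$ for $l\le m$. Thus

$$|\xi_k-F_k(\lambda)\xi_0|\le\kappa S\sum_{i=1}^k\gamma^{i-k}\|\Delta_i\|\le\frac{30\kappa^2S^3}K\gamma^{-k}\le\frac{\gamma^{-k}}{4\kappa}\le\tfrac14|\xi_0|\gamma^{-k}.$$

This completes the induction. ∎

*Proof of the upper bound in Theorem 2.1.* Skip all steps with $K\tau_k>1$. As noted after (2.4), this does not increase $M_m(K\tau)$. Apply Proposition 3.1 to the remaining steps, with $\eta=K\tau$, $\delta=1/m$ and $S=3m$. Its hypotheses hold because $M_k$ is nonincreasing in $k$ and $\sum_{k=0}^m\beta^k\le3m$. Finally, $12\beta^m\le12e<33$. ∎

## 4. Lower bounds for arbitrary methods

We construct one operator on a Hilbert space, together with an increasing sequence of projectors that describe what a method can know after each step. Finite matrices are then obtained by compression. The last step uses the resisting oracle argument [14] and, for randomized methods, a random rotation as in [21]. After a shift we may assume $0\in\Omega$.

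### 4.1. A model operator

Let $\mathcal F=\bigoplus_{r\ge1}L^2([0,1]^r)$. We call the $r$th summand *level $r$*, and denote by $b_r$ its constant function one. Define an isometry $T$ of $\mathcal F$ that raises the level by one:

$$(Tf)(u_1,\dots,u_{r+1})=f(u_1,\dots,u_r).$$

Its adjoint integrates out the last variable and vanishes on level one. Put

$$B=T+\sum_{j\ge0}c_j(T^*)^j.$$

If $U$ is a unitary extension of $T$, then $f^*Bf=f^*\Psi(U)f$ for $f\in\mathcal F$. By the spectral theorem and convexity, the field of values of $B$ lies in $\Omega$. The vector $h=\sum_{r\ge1}\zeta^rb_r$ satisfies $T^*h=\zeta h$ and $Th=h/\zeta-b_1$. Hence $Bh=\lambda h-b_1$.

Add a unit vector $b_0$, called level zero, and let $\mathcal H=\mathbb Cb_0\oplus\mathcal F\oplus\ell^2$. Take $\chi=0$ for the class $\mathcal C(\lambda)$ and $\chi=1$ for $\mathcal C_H(\lambda)$. With $\sigma=\sqrt{1-\gamma^2}$, set

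$$\mathbf A=\begin{bmatrix}\lambda-\chi\sigma^2\zeta&\chi\sigma b_1^*\\ \sigma b_1&B\end{bmatrix}\oplus0,\qquad \mathbf x=b_0+\sigma h.$$

Then $\mathbf A\mathbf x=\lambda\mathbf x$ and $\|\mathbf x\|^2=1+\gamma^2$.

**Lemma 4.1.** *Let $J:\mathbb C^n\to\mathcal H$ be an isometry with $Jv=b_0$ and $\mathbf x\in\operatorname{Range}(J)$. Put $A=J^*\mathbf AJ$. Then $(A,v)$ belongs to $\mathcal C(\lambda)$ if $\chi=0$ and to $\mathcal C_H(\lambda)$ if $\chi=1$, with $x=J^*\mathbf x/\|\mathbf x\|$.*

*Proof.* Clearly $Ax=\lambda x$, and the compression of $A$ to $v^\perp$ has its field of values in $\Omega$. If $\chi=0$, then $y=\|\mathbf x\|v$ is the required left eigenvector.

If $\chi=1$, then $B=T+T^*$ and $A$ is Hermitian. By interlacing, $\lambda$ is its only eigenvalue above $2$. Moreover,

$$2I+B=(I+T)(I+T)^*+(I-TT^*)\ge b_1b_1^*.$$

Since the first diagonal entry of $\mathbf A+2I$ is at least one and $\sigma\le1$, this gives $\mathbf A\ge-2I$. Finally, $y=x$ and $|x^*v|=1/\|\mathbf x\|>1/2$. ∎

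Regard $u_1,u_2,\dots$ as independent uniform random variables on $[0,1]$. Given the tolerances, define $N_0=0$ and

$$N_k=\begin{cases}N_{k-1}+1,&\text{if }u_{N_{k-1}+1}>\tau_k^2,\\ N_{k-1},&\text{otherwise.}\end{cases}$$

One may think of a walker on a path who can cross link $r$ only with a tolerance below $\sqrt{u_r}$. The event $\{N_k\ge r\}$ depends only on $u_1,\dots,u_r$. Let $P_k$ be multiplication by its indicator on level $r$, and the identity on $\mathbb Cb_0\oplus\ell^2$. These orthogonal projectors increase with $k$, and $P_k$ depends only on $\tau_1,\dots,\tau_k$.

**Lemma 4.2.** *For $k\ge1$ and $k\ge0$, respectively,*

$$\|(I-P_k)\mathbf AP_{k-1}\|\le\tau_k,\qquad \|(I-P_k)\mathbf x\|\ge\gamma M_k(\tau).$$

*Proof.* Since $\{N_{k-1}\ge r+1\}\subset\{N_{k-1}\ge r\}$, the operator $T^*$ preserves $\mathcal F\cap\operatorname{Range}(P_{k-1})$. So the only part of $\mathbf A$ that contributes to the first norm is the part $\mathbf T$ that raises the level. It is given by $\mathbf T=T$ on $\mathcal F$ and $\mathbf Tb_0=\sigma b_1$.

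Let $f$ have level $r\ge0$ and be supported in $\{N_{k-1}\ge r\}$. Then $(I-P_k)\mathbf Tf$ is supported where $N_{k-1}=N_k=r$, which forces $u_{r+1}\le\tau_k^2$. As $\mathbf Tf$ does not depend on $u_{r+1}$, we get $\|(I-P_k)\mathbf Tf\|\le\tau_k\|f\|$. Different levels have orthogonal images, and the first bound follows.

For the second bound,

$$\|(I-P_k)\mathbf x\|^2=(1-\gamma^2)\sum_{r\ge1}\gamma^{2r}\Pr(N_k<r)=\gamma^2\,\mathbb E\,\gamma^{2N_k}.$$

Fix a family $I_1,\dots,I_s$ in (1.2). Let $a(i)$ be the number of indices in $\{1,\dots,i\}$ that lie outside these intervals, and let $a_l$ be its constant value on $I_l$. The event

$$u_{a_l+1}\le\tau_{I_l}^2\quad\text{for }l=1,\dots,s$$

has probability at least $\prod_l\tau_{I_l}^2$, also when some $a_l$ coincide. On this event $N_i\le a(i)$ for all $i\le k$, by induction. Indeed, outside the intervals $a$ increases by one, and during $I_l$ the walker cannot advance from position $a_l$. Hence

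$$\mathbb E\,\gamma^{2N_k}\ge\gamma^{2a(k)}\prod_l\tau_{I_l}^2.$$

Maximizing over the family proves the claim. ∎

### 4.2. Deterministic and randomized methods

In the next two theorems the tolerances and the number of steps may be chosen adaptively. We write $M(\tau)$ for (1.2) evaluated on the whole sequence actually used. The first theorem contains the lower bound in Theorem 2.1.

**Theorem 4.3.** *Let $n\ge2m+3$, and let a method use at most $m$ products. In each of the two classes there is a problem, with admissible perturbations, on which*

$$\sin\angle(x,z)\ge\gamma M(\tau)/\sqrt2.$$

*Proof.* We construct the isometry $J$ while the method runs. Initially it is defined only by $Jv=b_0$. Suppose that before step $k$ its range lies in $\operatorname{Range}(P_{k-1})$.

If $q_k$ is not in the domain of $J$, extend $J$ by mapping the new direction to a unit vector of $\ell^2$ orthogonal to the present range. Then $Jq_k\in\operatorname{Range}(P_{k-1})$. Next extend $J$, by at most one dimension, so that its range contains $P_k\mathbf AJq_k$. The range now lies in $\operatorname{Range}(P_k)$. Give the answer

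$$p_k=J^{-1}P_k\mathbf AJq_k.$$

Suppose the method stops after $m'\le m$ steps. Treat its output $z$ like a further vector $q_k$, so that $Jz\in\operatorname{Range}(P_{m'})$. At most $2m+2$ dimensions have been used. We can therefore extend $J$ to an isometry of $\mathbb C^n$ whose range contains $\mathbf x$.

By Lemma 4.1, $A=J^*\mathbf AJ$ and $v$ form a problem of the class. By Lemma 4.2,

$$\|Aq_k-p_k\|=\|J^*(I-P_k)\mathbf AJq_k\|\le\tau_k,$$

so all answers are admissible for $A$. Finally,

$$\sin\angle(x,z)\ge\|(I-P_{m'})\mathbf x\|/\|\mathbf x\|\ge\gamma M(\tau)/\sqrt2.\qquad∎$$

**Theorem 4.4.** *Fix $m$, $\tau_*>0$ and $\pi_0<1$. For all sufficiently large $n$, there are a probability distribution on either class and a rule producing admissible perturbations with the following property. Every randomized method that uses at most $m$ products, with tolerances at least $\tau_*$, satisfies*

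$$\sin\angle(x,z)\ge\gamma M(\tau/4)/2$$

*with probability at least $\pi_0$.*

*Proof.* Let $\hat\tau_k$ be the largest of $1,\frac12,\frac14,\dots$ not exceeding $\tau_k/2$, and construct the $P_k$ from $\hat\tau$. Then $M(\hat\tau)\ge M(\tau/4)$.

Only finitely many values $\hat\tau_k^2$ can occur, and they define a grid on each cube $[0,1]^r$. Let $\mathcal G$ be spanned by $b_0$, $\mathbf x$ and the functions of level at most $m$ that are constant on the grid cells. This space has finite dimension $n_0$ and is invariant under every possible $P_k$, $k\le m$.

Let $J$ be a Haar distributed unitary map from $\mathbb C^n$ onto $\mathcal G\oplus\mathbb C^{n-n_0}$, subject to $Jv=b_0$. Here $\mathbb C^{n-n_0}\subset\ell^2$. Put $A=J^*\mathbf AJ$, and consider the run with answers

$$p_k=J^*P_k\mathbf AP_{k-1}Jq_k.$$

Since $\mathbf A$ vanishes on $\ell^2$ and $P_k$ commutes with the projector onto $\mathcal G$, this answer depends on $J$ only through the restriction of $J^*$ to $P_k\mathcal G$.

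Condition on the random choices of the method and on the restriction of $J^*$ to $P_{k-1}\mathcal G$. These determine $q_k$ and $\tau_k$. By induction on $k$, the restriction of $J^*$ to $(I-P_{k-1})\mathcal G$ is then a Haar isometry into the orthogonal complement of $J^*P_{k-1}\mathcal G$. Hence $\omega_k=\|(I-P_{k-1})Jq_k\|$ satisfies

$$\mathbb E\,\omega_k^2\le n_0/(n-n_0).$$

The same holds for the normalized output, regarded as a last vector $q_k$.

For large $n$, Markov's inequality shows that with probability at least $\pi_0$ all these numbers are below $\min\{\tau_*/(2\|\mathbf A\|),\gamma^{m+1}/5\}$. On that event, Lemma 4.2 gives

$$\|Aq_k-p_k\|\le\hat\tau_k+\|\mathbf A\|\omega_k\le\tau_k,\qquad \sin\angle(x,z)\ge\frac{\gamma M(\hat\tau)}{\sqrt2}-\frac{\gamma^{m+1}}5\ge\frac{\gamma M(\hat\tau)}2,$$

where we used $M(\hat\tau)\ge\gamma^m$. The required rule returns $p_k$ when this answer is admissible, and $Aq_k$ otherwise. ∎

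## 5. Relaxation strategies and their cost

We first characterize the sequences that preserve the convergence rate.

**Corollary 5.1.** *In the setting of Theorem 2.1, if $\tau_I\le\gamma^{|I|}/K$ for every nonempty interval $I\subset\{1,\dots,m\}$, then $\mathcal E(\tau)\le33\kappa^2\gamma^m$. Conversely, if $\mathcal E(\tau)\le C\gamma^m$, then $\tau_I\le\sqrt2\,C\gamma^{|I|-1}$ for every such $I$.*

*Proof.* In the first case $M_m(K\tau)=\gamma^m$. In the second, use $M_m(\tau)\ge\gamma^{m-|I|}\tau_I$. ∎

For monotone tolerances in $(0,1]$, the maximum in (1.2) is explicit:

$$M_m(\tau)=\begin{cases}\max\{\gamma^m,\ \max_k\gamma^{k-1}\tau_k\},&\tau\text{ nondecreasing},\\[2pt] \max\{\gamma^m,\ \max_k\gamma^{m-k}\tau_k\},&\tau\text{ nonincreasing}.\end{cases} \tag{5.1}$$

In the first case, a family whose first interval starts at $k$ contributes at most $\gamma^{k-1}\tau_k$, and the single interval $\{k,\dots,m\}$ attains this value. The second case is symmetric.

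For a final accuracy $\varepsilon$, the first line of (5.1) requires $\tau_k\lesssim\varepsilon/\gamma^{k-1}$. This is the relaxation rule of [2, 17], with the residual replaced by its worst-case order. No method with nondecreasing tolerances can relax faster. The second line gives the geometric tightening used in power iterations.

Neither choice is the cheapest. Let $d_k=\max\{0,\log(1/\tau_k)\}$, and suppose that product $k$ costs $d_k^\alpha$, where $\alpha\ge1$. The case $\alpha=1$ counts digits, and it models a linearly convergent inner solver started afresh at each call. Put $L=\log(1/\varepsilon)$ and $g=\log(1/\gamma)$.

**Theorem 5.2.** *Fix $\Omega,\lambda,\kappa,\alpha$ and either class. Consider all deterministic methods that guarantee $\sin\angle(x,z)\le\varepsilon$ in every dimension, using a number of products bounded independently of $n$. As $\varepsilon\to0$, their least worst-case cost is*

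$$L\log_2L+O(L\log\log L)\quad\text{if }\alpha=1,\qquad\qquad \frac{(1+o(1))\,L^\alpha}{1-2^{1-\alpha}}\quad\text{if }\alpha>1.$$

*Among methods with monotone tolerances it is*

$$\frac{(1+o(1))\,L^{\alpha+1}}{(\alpha+1)g}.$$

*These costs are attained with $(1+o(1))L/g$ products, which is asymptotically the least possible number.*

*Proof.* By Theorem 4.3, some run uses tolerances with $D:=-\log M(\tau)\ge L-O(1)$. Since $M(\tau)$ is at least $\gamma$ raised to the number of products, this run has at least $D/g$ products.

For an interval $I$, let $D(I)$ be the value of $-\log M$ on the subsequence indexed by $I$, with $D(\emptyset)=0$. Choose $k\in I$ with the largest $d_k$, and split $I$ into $I_-$, $\{k\}$ and $I_+$. By (1.2),

$$D(I)\le d_k,\qquad D(I)\le D(I_-)+g+D(I_+).$$

Starting from the whole sequence, split recursively. Generation $r$ consists of $2^r$ possibly empty intervals, whose values $D(I)$ add up to at least $D-2^rg$. Each nonempty interval supplies an index with $d_k\ge D(I)$, and no index is supplied twice. By convexity,

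$$\sum_kd_k^\alpha\ge\sum_{r\ge0}2^r\max\{0,\,2^{-r}D-g\}^\alpha.$$

For $\alpha=1$ the right-hand side is at least $D\log_2(D/g)-2D$. For $\alpha>1$ it is asymptotic to $D^\alpha\sum_{r\ge0}2^{r(1-\alpha)}$. If the tolerances are monotone, (5.1) shows that the $k$th largest of the $d_i$ is at least $D-(k-1)g$. Summing over $k\le D/g$ gives the last lower bound.

For the upper bounds, start with $I=\{1,\dots,m\}$. Assign $\eta_k=\gamma^{|I|}$ to a middle index $k$ of $I$, and repeat on the two remaining parts. Given any nonempty interval $I'$, its first index to be assigned is the middle index of an interval containing $I'$. Thus $\eta_{I'}\le\gamma^{|I'|}$, and $M_k(\eta)=\gamma^k$ for all $k$.

Apply Proposition 3.1 with $\delta=1/\log L$. For large $L$ we have $\beta\gamma\le\sqrt\gamma$, so we may take $S=\log L$ and $K=(5\kappa\log L)^3$. The error is at most $\varepsilon$ for

$$m=\Big\lceil\frac{L+\log(12\kappa^2)}{g-\delta}\Big\rceil=\frac Lg\Big(1+O\Big(\frac1{\log L}\Big)\Big).$$

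Generation $r$ has at most $2^r$ intervals, each of length at most $m/2^r$, and $r\le\log_2m$. Also $d_k=\log(1/\eta_k)+\log K$. For $\alpha=1$ the cost is therefore at most

$$mg(1+\log_2m)+m\log K=L\log_2L+O(L\log\log L).$$

For $\alpha>1$, Minkowski's inequality gives

$$\Big(\sum_kd_k^\alpha\Big)^{1/\alpha}\le mg\,(1-2^{1-\alpha})^{-1/\alpha}+m^{1/\alpha}\log K,$$

and the last term is $o(L)$. For the monotone bound, take $\eta_k=\gamma^{m-k+1}$ with the same $m$ and $K$. ∎

**Example 5.3.** For $m=7$, the exponents of $\gamma$ in $\eta$ are $7,6,5,4,3,2,1$ with relaxation and $1,3,1,7,1,3,1$ with bisection. Both sequences give $M_7(\eta)=\gamma^7$. For $m=127$ the sums of the exponents are $8128$ and $769$. The bisection pattern is the kind of recursion that Kiełbasiński [10] used for iterative refinement, and Theorem 5.2 shows that it is asymptotically optimal for our problem. When $\alpha=2$, the whole computation costs asymptotically as much as two products of full accuracy.

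## 6. Hermitian eigenvalues

With exact products, Hermitian Ritz values have errors of the order of the squared eigenvector error. We now determine which tolerances preserve this order.

Let $\lambda=\gamma+1/\gamma$. The problem is now only known to lie in $\mathcal C_H(\lambda')$ for some $\lambda'\in[\lambda,\lambda+1]$, and the method returns an estimate $\theta$ of $\lambda'$. Define $\mathcal E^{\rm ev}(\tau)$ like $\mathcal E(\tau)$, with the error $|\theta-\lambda'|$. Put

$$M^{\rm ev}(\tau)=\max_{0\le j\le m}M_j(\tau)^2\,\tau_{(j,m]}.$$

**Theorem 6.1.** *Let $n\ge2m+3$ and $K=(15\kappa m)^3$. There is an absolute constant $C$ such that, for every sequence of $m$ positive tolerances,*

$$\frac{\gamma^2(1-\gamma)^4}{64}\,M^{\rm ev}(\tau/2)\ \le\ \mathcal E^{\rm ev}(\tau)\ \le\ C\kappa^4\gamma^{-3}M^{\rm ev}(K\tau).$$

*Proof.* We begin with the upper bound. Put $\eta=K\tau$. Skipping the steps with $\eta_k>1$ does not increase $M^{\rm ev}(\eta)$, so we may assume there are none. The convergence factor of $\lambda'$ is at most $\gamma$. Hence section 3 gives $s_k\le33\kappa^2M_k$ for all $k\le m$, where $M_k=M_k(\eta)$. If no step remains, or if $z_{m-1}=0$, the claimed bound exceeds one and we return $\theta=\lambda$.

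Otherwise write $z=z_{m-1}/\|z_{m-1}\|=\sum_{j\in\mathcal R_m}\alpha_jq_j$, with $\alpha_j=q_j^*z$. With all indices in $\mathcal R_m$, set

$$\theta=\operatorname{Re}\sum_j\alpha_j\Big(\alpha_jq_j+2\sum_{i>j}\alpha_iq_i\Big)^*p_j.$$

This is the Rayleigh quotient of a Hermitian projected matrix, in which each off-diagonal entry is taken from the more accurate of the two available products. If all $f_j$ vanish, then $\theta=z^*Az$. With $\rho_j^2=\sum_{i\ge j}|\alpha_i|^2$, we therefore have

$$|\theta-z^*Az|\le2\sum_j\tau_j\rho_j^2.$$

For $j^-\ge1$, the vectors $q_i$ with $i<j$ span a space containing $z_{j^--1}$. Hence

$$\rho_j\le s_{m-1}+s_{j^--1}\le66\kappa^2M_{j^-}/\gamma.$$

The resulting bound on $\rho_j$ is trivial for $j^-=0$. By (3.1), $\eta_jM_{j^-}^2\le M^{\rm ev}(\eta)$, so

$$|\theta-z^*Az|\le\frac{2m}K\Big(\frac{66\kappa^2}\gamma\Big)^2M^{\rm ev}(\eta).$$

In addition,

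$$0\le\lambda'-z^*Az\le(\lambda'+2)s_{m-1}^2\le\frac5\gamma\Big(\frac{33\kappa^2M_m}\gamma\Big)^2.$$

Since $M_m^2\le M^{\rm ev}(\eta)$, the upper bound follows.

For the lower bound, run the construction of Theorem 4.3 with $\chi=1$ and tolerances $\tau/2$. It produces $J$ and a matrix $A$ with eigenvalue $\lambda$. Let $j$ attain the maximum in $M^{\rm ev}(\tau/2)$, and let $t=(\tau/2)_{(j,m]}\le1$. Define

$$\phi=\frac{(I-P_j)\mathbf x}{\|(I-P_j)\mathbf x\|},\qquad \psi=(I-T)\phi,\qquad E=\frac{t(1-\gamma)^2}{16}\psi\psi^*,\qquad A'=A+J^*EJ.$$

Note that $\phi\in\mathcal F$ and $\|E\|\le t(1-\gamma)^2/4$.

Since $T^*$ preserves $\mathcal F\cap\operatorname{Range}(P_j)$, the vector $\psi$ is orthogonal to $\operatorname{Range}(P_j)$. Thus $A'q_k=Aq_k$ for $k\le j$. For $k>j$ we have $\|A'q_k-p_k\|\le\tau_k/2+t\le\tau_k$. So the same answers are admissible for $A$ and for $A'$.

We check that $A'$ is in the class. We have

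$$2I-B=(I-T)(I-T)^*+(I-TT^*)\ge\psi\psi^*\ge E.$$

Hence the compression of $A'$ to $v^\perp$ is at most $2I$. Also $A'\ge A\ge-2I$. So $A'$ has exactly one eigenvalue $\lambda'$ outside $[-2,2]$, and $\lambda\le\lambda'\le\lambda+1$. Its unit eigenvector $x'$ satisfies $\|(A-\lambda'I)x'\|\le\|E\|$, which gives

$$\sin\angle(x,x')\le\|E\|/(\lambda-2)\le1/4.$$

Since $\angle(x,v)<\pi/4$, it follows that $|v^*x'|\ge1/2$, as required.

Finally, $T^*h=\gamma h$ and Lemma 4.2 give

$$|\psi^*\mathbf x|=(1-\gamma)\|(I-P_j)\mathbf x\|\ge(1-\gamma)\gamma M_j(\tau/2).$$

Therefore

$$\lambda'-\lambda\ge\frac{\mathbf x^*E\mathbf x}{\|\mathbf x\|^2}\ge\frac{\gamma^2(1-\gamma)^4}{32}M^{\rm ev}(\tau/2).$$

The method returns the same $\theta$ for both matrices, so one of its two errors is at least half of this difference. ∎

**Remark 6.2.** For nondecreasing tolerances in $(0,1]$, (5.1) gives

$$M^{\rm ev}(\tau)=\max\{\gamma^{2m},\ \max_k\gamma^{2(k-1)}\tau_k\}.$$

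Up to the factors in Theorem 6.1, eigenvalue accuracy $\varepsilon$ is thus attainable exactly when $\gamma^{2m}\lesssim\varepsilon$ and $\tau_k\lesssim\varepsilon/\gamma^{2(k-1)}$. The tolerances may grow like the inverse square of the eigenvector error bound, and no faster, while the eigenvalue keeps the rate $\gamma^{2m}$.

## 7. Further comments

For the classes considered here, and in the worst-case sense, the results settle the question of the convergence rate raised in [17]. They also show which tolerances are necessary, whatever method is used. They do not assert that an inexact run follows the exact run on each individual matrix. Superlinear effects in particular are not described by a single factor $\gamma$.

The lower bounds concern the access model (1.1). They do not cover shift-and-invert methods that also use the underlying matrix, for example to warm-start the inner solver or to solve correction equations [6, 9, 13]. They also allow adversarial perturbations, so they need not be sharp for independent random errors.

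The method of section 3 requires the set $\Omega$, and the optimal tolerances require an upper estimate of $\gamma$. We have not tried to minimize the factor $K$, and we make no claim about running times at moderate accuracy. It remains open whether a method based only on Ritz information can attain (1.2) without knowledge of $\Omega$.
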